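# Stable Task Offloading in Mobile Edge Computing: Constant-Factor Hardness with Two Resources per Route and a (2+ε)-Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many offloading controllers let devices switch base stations and servers until no device can lower its latency by much. With optimal bandwidth and computing shares and fixed clock frequencies, this is a search for an approximate pure Nash equilibrium of a weighted congestion game with linear latencies. We prove that, for some constant $\varepsilon_0>0$, finding a $(1+\varepsilon_0)$-equilibrium is PLS-complete. This holds even if the fronthaul is wired, the number of server rooms is a large constant, and each route has only two congestible resources. The hard instances have task sizes and capacities that span an exponential range, and they remain hard under small relative perturbations. We also give a deterministic algorithm that finds a $(2+\varepsilon)$-equilibrium in time polynomial in the input length and $1/\varepsilon$. It applies to all linear congestion games with explicitly listed strategies and resource-dependent weights, and it improves the factor $2.618$ known for weighted games.**

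***Index Terms*—Task Offloading, Mobile Edge Computing, Congestion Games, Approximate Nash Equilibrium, PLS**

## I. Introduction

A device that offloads a task must choose a base station and an edge server, and its latency depends on the choices of the other devices. A common way to coordinate such choices is to let the devices improve them in turn [1]–[4]. The result is stable, because no device gains much by overriding it, and its total latency is typically within a constant factor of the optimum.

The energy-aware controller of Liu *et al.* [1] is a representative example. In each slot it fixes the clock frequencies and calls a best-response routine, *CGBA*$(\lambda)$. The routine stops when no device can lower its latency by more than a fraction $\lambda$. This paper asks whether any algorithm can reach that stopping condition in polynomial time.

There are reasons to expect a positive answer. A constant tolerance destroys the fine comparisons on which hardness proofs for exact equilibria rely. Moreover, a device occupies only one base station and one server, and these two choices are coupled only through the server room. Nevertheless, the answer is negative for small $\lambda$ unless all PLS problems are easy. It is positive for every constant $\lambda>1/2$.

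The hardness proof has two obstacles. First, a light device cannot move a much heavier one, so the result of a computation must be amplified through many scales without errors building up. Second, a device with two resources cannot interact directly with many constraints, and helper devices tend to lock it in place. Our contributions are the following.

- We prove that finding a $(1+\varepsilon_0)$-equilibrium is PLS-complete with two congestible resources per route and constantly many server rooms (Theorem 1). The constants are not optimized: $\varepsilon_0$ is very small and the number of rooms is large.
- The main structural step is a simulation of any bounded-arity local search by such an offloading game, with a constant loss in tolerance (Lemma 1). Light devices act as a scheduler that unlocks one variable at a time.
- We give a polynomial-time algorithm for $(2+\varepsilon)$-equilibria that allows any number of resources per route (Theorem 2).

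Section II reviews earlier work, and Section III defines the game. Section IV proves the hardness result, Section V presents the algorithm, and Section VI concludes.

## II. Related Works

Best-response offloading is studied in [2]. The square-root allocation rule and the resulting $2.62$ bound on total latency appear in [1], [3], [4]. Low total latency is easier to obtain than stability. Awerbuch *et al.* [5] show that approximate best responses reach low social cost quickly, without necessarily reaching an equilibrium. Makarychev and Sviridenko [6] approximate sums of squared loads within a factor of $2+\varepsilon$ by randomized rounding.

PLS is the class of local search problems introduced in [7]. Finding exact equilibria of congestion games is PLS-complete [8], including for weighted games with linear latencies [9]. Approximate equilibria are hard for steep latency functions [10], [11] and for linear functions with negative offsets [12]. Caragiannis *et al.* [12] ask whether $(1+\varepsilon)$-equilibria can be computed efficiently for ordinary linear latencies. For weighted linear games, the best published factor we know is $(3+\sqrt5)/2+\varepsilon$ [13]. For unweighted linear games it is about $1.61$ [14].

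We use several known ideas. Circuits with geometrically decreasing weights are standard in PLS reductions [15], and treating each bit of the objective at its own scale goes back to [10]. Our tests use standard tools from probabilistically checkable proofs [16]–[18]. Constant-query proofs of length $2^{n^\delta}$, and their use in a single composition step, appear in [19]. We give a version with the repair property needed here. Our algorithm combines the phases of [12], [13] with the idea of modified costs from [14].

## III. System Model and Problem Formulation

### A. System Model

We use one slot of the model in [1], with fixed frequencies. There are $I$ devices. Device $i$ has data length $d_i$, task size $f_i$, spectrum efficiency $h_{i,k}$ toward base station $k$, and suitability $\sigma_{i,n}$ on server $n$. Servers are grouped into rooms. A *route* of $i$ is a pair $(k,n)$ such that $h_{i,k}>0$, $\sigma_{i,n}>0$, and $k$ is linked to the room of $n$. The fronthaul is *wired* if each base station is linked to one room.

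A route uses an access link, a fronthaul link and a server. For these three resources $r$, the pair $(m_r,p_{i,r})$ equals, respectively,
$$\Big(\tfrac1{W_k^A},\sqrt{d_i/h_{i,k}}\Big),\qquad \Big(\tfrac1{W_k^F},\sqrt{d_i/h_k^F}\Big),\qquad \Big(\tfrac1{\omega_n},\sqrt{f_i/\sigma_{i,n}}\Big).$$
Here $W_k^A,W_k^F$ are bandwidths, $h_k^F$ is the fronthaul spectrum efficiency, and $\omega_n$ is a clock frequency. The optimal allocation shares each resource in proportion to $p_{i,r}$ [1, Lemma 1]. Under a profile of routes $\mathbf z$, the latency of device $i$ is therefore
$$T_i(\mathbf z)=\sum_{r\in z_i}m_r\,p_{i,r}\sum_{j:\,r\in z_j}p_{j,r}.\tag{1}$$

### B. Problem Formulation

An instance lists the routes and the positive rationals $m_r,p_{i,r}$ in binary. A profile is an *$\alpha$-equilibrium* if
$$T_i(\mathbf z)\le\alpha\,T_i(z_i',\mathbf z_{-i})\quad\text{for every device $i$ and every route $z_i'$ of $i$.}$$

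Let $v_i(z_i)$ be the vector with entries $\sqrt{m_r}\,p_{i,r}$ on the resources of $z_i$ and zeros elsewhere. Put $L=\sum_i v_i$. Then $T_i=\langle v_i,L\rangle$. A move of device $i$ changes the potential
$$\Phi=\sum_i\|v_i\|^2+\sum_{i<j}\langle v_i,v_j\rangle\tag{2}$$
by exactly the change in $T_i$. Thus equilibria exist, and finding one is in PLS.

## IV. Problem Complexity

**Theorem 1.** *There are constants $\varepsilon_0>0$ and $M_0$ such that finding a $(1+\varepsilon_0)$-equilibrium is PLS-complete. Hardness holds under all of the following restrictions.*

1. *The fronthaul is wired, there are at most $M_0$ rooms, and each device has at most $M_0$ routes.*
2. *We have $f_i=d_i$ and $h_{i,k},\sigma_{i,n}\in\{0,1\}$.*
3. *Fronthaul latency is negligible, and it may be counted or omitted.*

*The reduction remains correct if every parameter is multiplied by its own factor in $[1/(1+\varepsilon_0),\,1+\varepsilon_0]$.*

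With the fronthaul omitted, these instances are ordinary weighted congestion games with linear latencies and two resources per strategy.

**Corollary 1.** *Unless every PLS problem can be solved in polynomial time, there is $\lambda_0>0$ such that, for each $\lambda\le\lambda_0$, the number of iterations of CGBA$(\lambda)$ is not polynomially bounded.*

Indeed, *CGBA*$(\lambda)$ stops exactly at a $1/(1-\lambda)$-equilibrium. Under the same assumption, the iteration bound in [1, Theorem 2] cannot be a bound on the time at which the routine stops. The guarantee on total latency is not affected.

We prove Theorem 1 through an intermediate problem. A *term system of arity $q$* has Boolean variables and a list of terms. Each term $t$ has a weight $w_t>0$ and a $\{0,1\}$-valued predicate $\varphi_t$ of at most $q$ variables. The *penalty* of an assignment is $\sum_t w_t\varphi_t$. Let $W_u$ be the total weight of the terms containing variable $u$, and let $g_u$ be the decrease in penalty when $u$ is flipped. An assignment is *$\gamma$-stable* if $g_u\le\gamma W_u$ for all $u$.

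We write $[\cdot]$ for an indicator and $\operatorname{dist}$ for relative Hamming distance.

### A. From Term Systems to Offloading Games

**Lemma 1.** *For every $q$ and $\gamma\in(0,1)$ there are constants $\varepsilon_0,M_0$ and a polynomial-time map from term systems of arity $q$ to instances as in Theorem 1, such that every $(1+\varepsilon_0)$-equilibrium yields a $\gamma$-stable assignment. This also holds for the perturbed instances.*

Each term will be a device that sits on a server of one of its variables. A variable feels only the terms that sit on its servers. Light devices detect the variables that should flip, and they use the base stations to steer the terms of the first such variable.

*Proof.* Split each predicate into its at most $2^q$ minterms and divide $\gamma$ by $2^q$. Discard variables that occur in no term and terms that contain no variable. After ordering the variables, each term is a conjunction of literals $u_1=b_1,\dots,u_r=b_r$ with $u_1<\dots<u_r$. Set
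$$A=10q2^{q+1},\quad \eta=\frac\gamma A,\quad \kappa=\frac{\gamma\eta}{32qA},\quad B=\frac{8\cdot3^q}{\kappa},\quad \tau=\frac{\gamma}{10B}.$$

*1) Rooms.* Color the variables greedily, in order, with $\lceil20q/\gamma\rceil$ colors. Give $u$ the color that minimizes the weight of its terms containing an earlier variable of that color. By averaging, this weight is at most $\gamma W_u/20$. Color a second time in reverse order, and let the room of $u$ be its pair of colors.

Call a term $t\ni u$ *clean for $u$* if no other variable of $t$ has the room of $u$. The terms of $u$ that are not clean have total weight at most $\gamma W_u/10$.

*2) Resources.* A device of *weight* $s_i$ has $f_i=d_i=s_i^2$. The *capacity* of a resource is its bandwidth or frequency, and its *level* is the total weight on it divided by its capacity. The *price* of a route for device $i$ is the sum of its levels when $i$ uses it. With $h_k^F=1$, the latency (1) is $s_i$ times the price.

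The resources are listed in Table I. Each base level is supplied by a device that has only one route.

| Resource | Type | Room | Capacity | Base level |
|---|---|---|---|---|
| $X_{u,b}$ | server | room of $u$ | $BW_u$ | $2$ |
| $P_{t,j}$ | base station | room of $u_j$ | $10w_t$ | $2$ |
| $G_{u,b}$ | server | $1$ | $\gamma W_u$ | $5/2$ |
| $O_{u,b}$ | base station | $2$ | $\eta W_u$ | $3/2+(2+3\gamma/4)/A$ |

TABLE I: Resources of the reduction, for $b\in\{0,1\}$

Every room also has a spare base station and a spare server. A choice that names only one resource is completed by a spare from the same room.

*3) Devices.*

- The *variable device* $u$ has weight $BW_u$ and chooses $X_{u,0}$ or $X_{u,1}$. Its choice defines $x_u$.
- The *term device* $t$ has weight $w_t$ and may use the base stations $P_{t,j}$ and the servers $X_{u_j,b_j}$. We call $(P_{t,j},X_{u_j,b_j})$ its route $j$. It has further routes only where two of its variables share a room.
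- For each term $t$, each $u\in t$ and each assignment $\chi$ to the variables of $t$, let $\Delta\in\{-1,0,1\}$ be the decrease of $\varphi_t$ when $u$ is flipped in $\chi$. If $\Delta\ne-1$, there is a *reader* of weight $\eta w_t(1+\Delta)$. It chooses $G_{u,\chi_u}$ or one of the servers $X_{v,\chi_v}$ with $v\in t$.
- The *flag* $(u,b)$ has weight $\eta W_u$ and chooses $G_{u,b}$ or $O_{u,b}$. It is *raised* when it is on $O_{u,b}$.
- For each term $t$ and positions $j,j'$, an *actuator* has weight $10\kappa3^{-j}w_t$. It chooses $P_{t,j'}$ or $O_{u_j,b}$, where $b=b_j$ if $j'\ne j$, and $b=1-b_j$ if $j'=j$.

Set $h_{i,k}$ and $\sigma_{i,n}$ to $1$ on the resources just named and the spares they need, and to $0$ elsewhere. This creates no additional routes. Only flags choose between a server and a base station, and those two lie in different rooms.

Give the spares and fronthaul links capacity equal to the total weight of all devices divided by $\varepsilon_0$. They then add at most $2\varepsilon_0$ to a price. All prices otherwise lie in $[1,6]$, and the perturbation changes a latency by a factor of at most $(1+\varepsilon_0)^3$. We ignore these effects from now on. If $\varepsilon_0$ is a small enough multiple of $\tau$, no device in a $(1+\varepsilon_0)$-equilibrium can lower its price by more than $\tau$. Fix such a profile.

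*4) Readers.* The readers of all terms containing $v$ have total weight at most $q2^{q+1}\eta W_v=\gamma W_v/10$. Hence readers and term devices together add at most $2/B$ to the level of $X_{v,b}$. A reader pays at most $2.1$ on $X_{v,b}$ if $x_v\ne b$, and at least $3$ if $x_v=b$. It pays between $2.5$ and $2.7$ on its server $G$.

A reader is therefore on $G$ exactly when $x$ agrees with its $\chi$. The readers add $[x_u=b](1+g_u/W_u)/A$ to the level of $G_{u,b}$.

*5) Flags.* Actuators add some amount $\xi\le4q\kappa/\eta=\gamma/(8A)$ to the level of $O_{u,b}$. The price of the flag on $G_{u,b}$ minus its price on $O_{u,b}$ is
$$\frac{[x_u=b](1+g_u/W_u)-1-3\gamma/4}{A}-\xi .$$
Since $\tau<\gamma/(8A)$, we obtain two implications:
$$\text{$(u,b)$ raised}\ \Rightarrow\ x_u=b\text{ and }g_u>\gamma W_u/2,\tag{3}$$
$$\text{$(u,x_u)$ not raised}\ \Rightarrow\ g_u\le\gamma W_u.\tag{4}$$

*6) Actuators.* An actuator pays between $2$ and $2.2$ on its base station $P$. On $O_{u,b}$ it pays at least $2.5$ if the flag $(u,b)$ is raised, and at most $1.7$ otherwise. So it is on $P$ exactly when its flag is raised, and it then adds $\kappa3^{-j}$ to that level.

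*7) No flag is raised.* Suppose otherwise, and let $u$ be the first variable with a raised flag. Let $t$ be clean for $u$, with $u=u_j$. Route $j$ is then the only route of $t$ that uses $P_{t,j}$ or a server of $u$. We claim that $t$ uses route $j$ exactly when all its other literals are true.

A route whose server represents a false literal is cheaper by more than $1/2$ than one whose server represents a true literal. Ties in truth value are broken by the actuators:

- Positions before $j$ contribute nothing.
- Position $j$ adds $\kappa3^{-j}$ to every $P_{t,j'}$ with $j'\ne j$ if the literal of $u$ is true. It adds the same amount to $P_{t,j}$ if that literal is false.
- Later positions add less than $\kappa3^{-j}/2$ to each base station.

The resulting margin is at least $\kappa3^{-q}/2-2/B=2/B>\tau$. Thus route $j$ wins all ties when its literal is true, and loses all ties when its literal is false. If the other literals are all true, route $j$ is therefore cheapest by more than $\tau$. If another literal $j'$ is false, route $j'$ is cheaper than route $j$ by more than $\tau$. This proves the claim.

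By the claim, each clean term contributes to the weight difference between $X_{u,x_u}$ and $X_{u,1-x_u}$ exactly what it contributes to $g_u$. The other terms cause an error of at most $\gamma W_u/10$, and so do the readers. By (3), switching servers lowers the price of device $u$ by at least
$$\frac{g_u-\gamma W_u/5}{BW_u}>\frac{3\gamma}{10B}>\tau,$$
a contradiction. No flag is raised, so (4) shows that $x$ is $\gamma$-stable. □

### B. Gadgets and Amplifiers

It remains to show that $\gamma$-stability is PLS-hard for some constants $q$ and $\gamma$.

A *gadget* is a term system with input, internal and output variables. Each output has a *strength*. The *load* on an input is the total weight of the gadget's terms containing it. Consider any larger system whose additional terms avoid the internal variables and have total weight at most the strength on each output. The gadget *enforces* a property if the property holds in every $\gamma$-stable assignment of every such system. Gadgets can be scaled, and their inputs can be identified with each other.

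*Majority gates.* Given a distribution of predicates $\varphi$ on the inputs, take an output $u$ and terms $[u\ne\varphi]$ of weight $6\nu\Pr[\varphi]$. Suppose that $\varphi=b$ with probability at least $2/3$, and that $u\ne b$. With strength $\nu$, flipping $u$ gains at least $2\nu-\nu=\nu$, while $W_u\le7\nu$. So the gate enforces $u=b$ when $\gamma<1/7$.

*Circuits.* For a circuit with $S$ gates in topological order, realize gate $i$ as a majority gate with one predicate and strength $8^{-i}$. The later gates put load at most $\frac67(8^{-i}-8^{-S})$ on it. Thus the circuit is enforced with input loads at most $1$ and output strengths $8^{-S}$.

Circuits lose strength exponentially. We recover it with the following object. A *test* is an explicitly listed distribution of predicates of constant arity on a pair of strings $(\zeta,y)$. Write $\operatorname{rej}(\zeta,y)$ for the probability that the predicate equals $1$.

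A test is *repairable*, with constants $\theta\le1\le C$, if it comes with the following data:

- positive numbers $\mu_b$ with $\sum_b\mu_b\le1$, such that the test reads $y_b$ with probability at most $C\mu_b$;
- a *repair gadget* with input $y$ and output $y'$, where $y'_b$ has strength $\mu_b$ and $y_b$ has load at most $C\mu_b$;
- a set $\mathcal V(\zeta)$ of strings for each *admissible* $\zeta$.

For every admissible $\zeta$ we require:

**(R1)** If $y\in\mathcal V(\zeta)$, then $\operatorname{rej}(\zeta,y)\le\theta/4$.

**(R2)** If $\operatorname{rej}(\zeta,y)\le2\theta$, then the repair gadget enforces $y'\in\mathcal V(\zeta)$.

**Lemma 2 (amplifier).** *Given a repairable test and an integer $J$, one can build a gadget, of size linear in $J+1$ and in the size of the test and repair gadget, with inputs $\zeta,y^{\rm src}$ and outputs $a,o$ such that:*

- *the strengths of $a$ and $o_b$ are $\theta/8$ and $\theta\mu_b/(12C)$;*
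- *the load on $\zeta_i$ is at most twice the probability that the test reads it;*
- *the load on each bit of the source $y^{\rm src}$ is at most $2^{-J}$.*

*Let $\gamma<\theta/(24C(C+2))$ be small enough for the repair gadget. Whenever $\zeta$ is admissible, the gadget enforces*
$$a=1\ \Rightarrow\ o\in\mathcal V(\zeta),\qquad\qquad y^{\rm src}\in\mathcal V(\zeta)\ \Rightarrow\ a=1.\tag{5}$$

*Proof.* Layer $\ell\in\{0,\dots,J\}$ has a bit $a^\ell$ and strings $y^\ell,\bar y^\ell,o^\ell$. Put $(a,o)=(a^0,o^0)$ and $o^{J+1}=y^{\rm src}$. The terms of layer $\ell$ are $2^{-\ell}$ times the following:

1. $a^\ell\operatorname{rej}(\zeta,y^\ell)+\theta(1-a^\ell)$, with one term for each predicate of the test;
2. $\frac\theta4\mu_b\,a^\ell[\bar y_b^\ell\ne y_b^\ell]$ for each $b$;
3. the repair gadget from $\bar y^\ell$ to $o^\ell$, scaled by $\theta/(12C)$;
4. $\frac{\theta}{24C}\mu_b[y_b^\ell\ne o_b^{\ell+1}]$ for each $b$.

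The terms in item 4 respect the strengths of the next layer's outputs, and the stated loads follow. Measure weights in units of $2^{-\ell}$. The total weight on $a^\ell$ is at most $3$, and that on $y_b^\ell$ is at most $(C+2)\mu_b$.

Suppose $a^\ell=1$. Flipping it gains at least $\operatorname{rej}(\zeta,y^\ell)-9\theta/8$, so stability gives $\operatorname{rej}(\zeta,y^\ell)\le2\theta$. The term in item 2 is at least three times heavier than all other terms on $\bar y_b^\ell$ together. Hence $\bar y^\ell=y^\ell$, and (R2) gives $o^\ell\in\mathcal V(\zeta)$.

Now suppose $a^\ell=0$ and $o^{\ell+1}\in\mathcal V(\zeta)$. Only item 4 depends on $y^\ell$, so the bound on $\gamma$ forces $y^\ell=o^{\ell+1}$. By (R1), flipping $a^\ell$ gains at least
$$\theta-\theta/4-\theta/4-\theta/8>3\gamma,$$
a contradiction.

The first case with $\ell=0$ gives the first implication in (5). Induction from $\ell=J$ down to $0$ gives the second. □

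### C. Constructing Repairable Tests

We first build a repairable test for circuits of polylogarithmic size. We then use its amplifier to repair a test for circuits of polynomial size. We need two published low-degree tests.

**Fact 1** [20, Theorem 1]. *There is an absolute $c>0$ with the following property. If a function on a vector space over $\mathbb F_2$ has distance $\delta$ from the polynomials of degree at most $D$, then its sum over a random $(D+1)$-dimensional affine subspace is nonzero with probability at least $\min\{2^D\delta,c\}$.*

**Fact 2** ([16]; see [19, Theorem 3.5]). *There are absolute constants $C_0,\delta_0>0$ with the following property. Let $|\mathbb F|>C_0D^3$, and assign to each line of $\mathbb F^m$ a univariate polynomial of degree at most $D$. If a function disagrees with this assignment at a random point of a random line with probability $\delta<\delta_0$, then it is within $O(\delta)$ of a polynomial of degree at most $D$.*

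**Lemma 3.** *For each integer $h\ge1$ there are constants $q_h$ and $c_h\in(0,1)$ with the following property. Given a circuit $\Gamma$ with $n$ wires, one can construct a test of arity $q_h$ in time $2^{O(n^{5/h})}\operatorname{poly}(n)$. It reads each $\zeta_i$ with probability at most $1/|\zeta|$, and each $y_b$ with probability at most $q_h/|y|$. Certain strings $y$ are called valid. Each of them determines an accepted input $x(y)$ and contains all wire values of $\Gamma$ on $x(y)$ at fixed positions. Moreover:*

*(a) Each accepted $x$ has a valid string $\Pi(x)$ with $x(\Pi(x))=x$. Each bit of $\Pi(x)$ is computed from $x$ by a circuit of size $O(n^2)$.*

*(b) If $y$ is valid, then $\operatorname{rej}(\zeta,y)\le\operatorname{dist}(\zeta,x(y))$.*

*(c) If $\operatorname{rej}(\zeta,y)=\varrho<c_h$, then some valid $y^*$ has both $\operatorname{dist}(y,y^*)$ and $\operatorname{dist}(\zeta,x(y^*))$ at most $\varrho/c_h$.*

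*(d) Each position $b$ has a corrector. It makes at most $q_h$ uniformly distributed queries to $y$, and returns $y_b^*$ whenever a valid $y^*$ agrees with $y$ on them.*

*Proof.* Let $t=\lceil(n+1)^{1/h}\rceil$. Write acceptance by $\Gamma$ as quadratic equations over $\mathbb F_2$ in the wire values,
$$\sum_{i,j}Q_{eij}\,w_iw_j=\beta_e,\qquad e,i,j\in\{1,\dots,t\}^h .$$
Regard $w,\beta,Q$ as tensors of order $h$ over spaces of dimensions $t,t,t^3$. A hat denotes the associated $h$-linear form.

Let $Y$ be a polynomial of degree at most $h+1$ on $\mathbb F_2\times(\mathbb F_2^{t^5})^h$. Put $Y_1(u)=Y(1,u)$. For $v\in(\mathbb F_2^t)^h$, put $Y_0(v)=Y(0,v)$, padding each block with zeros. Define $E\in\mathbb F_2^{t^4}$ by $E_{iji'j'}=[i=i',\,j=j']$. The table of $Y$ is *valid* if $Y_1$ is additive in each of its $h$ blocks and, for all arguments,
$$Y_1\big((c_k\otimes v_k\otimes v'_k)_{k\le h}\big)=\hat Q(c)\,Y_0(v)\,Y_0(v'),\tag{6}$$
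$$Y_1\big((v_k\otimes E)_{k\le h}\big)=\hat\beta(v).\tag{7}$$

Define $w$ by evaluating $Y_0$ on tuples of basis vectors. If $Y$ is valid, then $Y_1$ is multilinear, and (6) shows that its coefficient tensor is $Q\otimes w\otimes w$. Equation (7) then says that $w$ solves the quadratic equations. Conversely, a solution $w$ gives a valid table with $Y_0=\hat w$ and $Y_1=\widehat{Q\otimes w\otimes w}$. Every entry is a quadratic form in $w$, which proves (a).

The corrector for a point $p$ picks random vectors $r_1,\dots,r_{h+2}$. It returns the sum of $y(p+\sum_{k\in S}r_k)$ over all nonempty $S\subseteq\{1,\dots,h+2\}$. This proves (d), because the $(h+2)$-nd derivatives of $Y$ vanish.

The test chooses uniformly among $h+4$ checks:

- the test of Fact 1 with $D=h+1$;
- one of the $h+2$ validity identities, at random arguments;
- the comparison of $\zeta_i$ with the $i$-th input wire, for a random $i$.

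Except in the first check, values of $Y$ are read through correctors. Property (b) is immediate.

For (c), Fact 1 gives a polynomial $Y$ within $O(\varrho)$ of $y$, so each corrector errs with probability $O(\varrho)$. Each identity has degree at most $3h+3$ in its arguments. If it is false for $Y$, it fails on at least a $2^{-(3h+3)}$ fraction of them. For small enough $c_h$, this is inconsistent with $\varrho<c_h$, so $Y$ is valid. The last check gives $\operatorname{dist}(\zeta,x(Y))=O(\varrho)$. All implied constants depend only on $h$. □

**Lemma 4 (decoding gate).** *Fix an integer $c$. Let $\mathcal C$ be a binary code of relative distance at least $1/4$, and let $F:\mathcal C\to\{0,1\}$. Suppose that membership in $\mathcal C$, the function $F$, and decoding from distance $1/100$ have given circuits of size at most $(\log s)^c$. There are constants $\delta,C_1>0$ and a gadget, constructible in time $\operatorname{poly}(s)$, with input $\zeta$ and one output of strength $1$. Each input has load at most $C_1/|\zeta|$. The gadget enforces the output $F(x)$ whenever $\zeta$ is within $\delta$ of $x\in\mathcal C$. The constants, the arity and the required bound on $\gamma$ depend only on $c$.*

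*Proof.* Apply Lemma 3, with $h=5c$, to a circuit that accepts $\mathcal C$ and has a wire computing $F$. Put $\theta=c_h/(100q_h)$ and $\delta=\theta/4$. Call $\zeta$ admissible if it is within $\delta$ of some $x\in\mathcal C$. Let $\mathcal V(\zeta)$ consist of the valid strings $y$ with $x(y)=x$.

Take $\mu$ uniform. Repair each bit by a majority gate over its corrector, so that $C=6q_h$ suffices. Property (b) gives (R1). If $\operatorname{rej}(\zeta,y)\le2\theta$, then (c) gives a valid $y^*$ within $1/(50q_h)$ of $y$. The distance of $\mathcal C$ forces $x(y^*)=x$. Each corrector is right with probability at least $49/50$, which gives (R2).

Now take the amplifier of Lemma 2. Feed its source from a circuit that decodes $\zeta$ and computes $\Pi(x)$. This circuit has size $\operatorname{poly}(s)$. Scale it to have input loads at most $1/|\zeta|$, and choose $J=\operatorname{poly}(s)$ so that $2^{-J}$ is below its output strengths. By (5), $o\in\mathcal V(\zeta)$.

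Finally, read the wire for $F$ from $o$ by a majority gate over its corrector. Its queries are uniform, so it can have constant strength. Rescaling completes the proof. □

**Lemma 5.** *Let $\Gamma$ be a circuit of size $s$ with a designated list of wires, its header. Suppose that on accepted inputs the header always lies in a code $\mathcal D$ of relative distance at least $1/4$. In time $\operatorname{poly}(s)$ one can construct a repairable test whose admissible strings are the words of $\mathcal D$. Its constants, its arity and its bound on $\gamma$ are absolute. From a member of $\mathcal V(\zeta)$ one can compute an accepted input with header $\zeta$ in polynomial time, and conversely.*

*Proof.* We may assume that $s$ is large.

*1) Arithmetization.* Express acceptance as a 3-CNF formula on the wires. Identify the wires with points of $H^m$, where $\{0,1\}\subseteq H$, $|H|=\lceil\log s\rceil$ and $m=O(\log s/\log\log s)$. Put
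$$n=3m+3,\qquad D=3n|H|,\qquad k=n+3 .$$
Take $H$ inside a field $\mathbb F$ of characteristic $2$ and size $(\log s)^{O(1)}$, with $|\mathbb F|>\max\{C_0D^3,\,8D^2k\}$. Then $|\mathbb F|^{n+1}=\operatorname{poly}(s)$.

Write $\xi=(\xi^1,\xi^2,\xi^3,b_1,b_2,b_3)\in\mathbb F^n$. Let $K$ be the polynomial of individual degrees less than $|H|$ that, on $H^n$, indicates whether $\bigvee_i(w_{\xi^i}=b_i)$ is a clause. Let $Z(X)=\prod_{a\in H}(X-a)$, and fix distinct $\lambda_0,\dots,\lambda_n\in\mathbb F$. For $P:\mathbb F^{n+1}\to\mathbb F$, put $P_0(x)=P(x,0,\dots,0,\lambda_0)$ for $x\in\mathbb F^m$. Call $P$ *valid* if it has degree at most $D$ and, for all $\xi$,
$$K(\xi)\prod_{i=1}^3\big(P_0(\xi^i)-b_i\big)=\sum_{j=1}^nZ(\xi_j)\,P(\xi,\lambda_j).\tag{8}$$

The right side vanishes on $H^n$. Hence, for a valid $P$, the assignment $w_x=[P_0(x)=1]$ satisfies every clause. Conversely, given a satisfying assignment, let $P_0$ be its low-degree extension. The left side of (8) then vanishes on $H^n$, so successive division by the $Z(\xi_j)$ gives quotients of degree at most $2n|H|$. Interpolating in the last coordinate yields a valid $P$.

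Each instance of (8) uses $k$ values of $P$. If $P$ has degree at most $D$ and is not valid, then (8) fails for at least half of all $\xi$, since its degree is at most $4D$.

*2) Views.* The string $y$ contains a *table* with one block for each point $p\in\mathbb F^{n+1}$. The block is meant to hold the Hadamard encoding of $P(p)$.

Fix a set $\Lambda$ containing half the elements of $\mathbb F$. A *random curve through* $r\le Dk+1$ given points is the curve of degree at most $r$ that passes through them and through one uniform point, at fixed parameters outside $\Lambda$. Its *view* is the list of blocks at its points with parameters in $\Lambda$. Each of these points is uniformly distributed. The view of a line uses all parameters.

The restriction of $P$ to such a curve has degree at most $Dr\le|\mathbb F|/4$. The encoded univariate polynomials of this degree form a code of relative distance at least $1/4$. This code can be decoded from distance $1/100$ in time $\operatorname{poly}(|\mathbb F|)$, by decoding each block and then the Reed–Solomon code.

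*3) The test.* There are three kinds of *claims*.

- **(L)** For a random line: its view encodes a polynomial of degree at most $D$.
- **(I)** For a random $\xi$ and a random curve through the $k$ points of (8): its view encodes a polynomial of degree at most $Dk$ whose values for those points satisfy (8).
- **(H)** For a random header wire $i$, a random curve through its point, and a bit $b$: its view encodes a polynomial of degree at most $D$ whose value $v$ for that point satisfies $[v=1]=b$.

Each claim is a circuit of polylogarithmic size. Apply Lemma 3 to every claim, with an absolute constant $h$ that makes the result polynomial in size. The string $y$ contains a separate proof for each claim. The test picks a kind uniformly and then a claim of that kind, using $b=\zeta_i$ for (H). It runs the test of Lemma 3 on the view and its proof.

For a valid $P$, let $y(P)$ consist of its table, the proofs $\Pi$ of all true claims, and zeros for the false claims. Let $\mathcal V(\zeta)$ contain the strings $y(P)$ for valid $P$ with header $\zeta$. These are never rejected, so (R1) holds. The two conversions in the lemma follow from step 1.

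*4) Soundness.* Suppose $\operatorname{rej}(\zeta,y)\le2\theta$. By Lemma 3(c), for each kind, the average distance from a view to a string satisfying its claim is $O(\theta)$. Here the distance counts as $1$ if no such string exists.

Decode each block to a nearest Hadamard word. A block that decodes differently from its line's polynomial is at distance at least $1/4$ from that polynomial's block. So kind (L) and Fact 2 show that the decoded function is within $O(\theta)$ of a polynomial $P$ of degree at most $D$. Kind (L) also shows that blocks have average distance $O(\theta)$ from their decodings. Thus the table is within $O(\theta)$ of the encoding of $P$.

By Markov's inequality, for all but an $O(\theta)$ fraction of the tested claims of kinds (I) and (H), the view is closer than $1/8$ both to the view of $P$ and to a string satisfying the claim. These two codewords coincide, so the claim is true for $P$. For small $\theta$, it follows that $P$ is valid. Its header is within $O(\theta)$ of $\zeta$, and therefore equals $\zeta$. Hence $y(P)\in\mathcal V(\zeta)$.

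*5) Repair.* Each bit of $y(P)$ is computed by a polylogarithmic-size circuit from the values of $P$ at no more than $Dk+1$ points. For a table bit, one point suffices. For a proof bit, interpolate the view of its claim, evaluate the claim, and use Lemma 3(a).

For each bit $b$ and each curve through its points, attach a decoding gate from Lemma 4 to the view of that curve. Combine these gates by a majority gate of strength $\mu_b$. The decoding gates for $b$ need total strength $6\mu_b$.

The radius $\delta$ in Lemma 4 is an absolute constant. Choose $\theta$ so small that the table is within $\delta/3$ of the encoding of $P$. Then at least two thirds of the views are within $\delta$ of the correct codeword. The repair gadget thus outputs exactly $y(P)$, which proves (R2).

Finally, let $N_0$ be the length of the table, let $q$ be the arity of the test, and put
$$\mu_b=\frac13\left(\frac1{|y|}+\frac{[b\text{ is in the table}]}{N_0}+\frac{\Pr[\text{the test reads }y_b]}{q}\right).$$
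Then $\sum_b\mu_b\le1$. Points of views are uniform, so the repair gadget puts load at most $6C_1/N_0$ on each table bit and none on other bits. Thus $C=\max\{3q,18C_1\}$ suffices. □

### D. Proof of Theorem 1

Take any PLS problem, stated as a maximization. Encode a feasible solution as an $n$-bit string that begins with its objective value, and call such strings *live*. We can recognize live strings in polynomial time, and we know one of them, $x^0$. If a live $x$ is not a local optimum, we can compute a lexicographically larger live string $S(x)$.

Let $\operatorname{Enc}$ be a polynomial-time code of relative distance at least $1/4$, such as a Reed–Solomon code concatenated with the Hadamard code. For $j=1,\dots,n$, let $\Gamma_j$ accept the live strings $x$ with $x_j=1$. Its header is $\operatorname{Enc}(x_1\cdots x_{j-1}0\cdots0)$.

Lemmas 5 and 2 give an amplifier for $\Gamma_j$, with outputs $a_j,o_j$ and sets $\mathcal V_j$. Its input
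$$\zeta^j=\operatorname{Enc}(a_1\cdots a_{j-1}0\cdots0)$$
is computed by a circuit from the earlier outputs.

A final circuit reads all $a_j$ and $o_j$. If all $a_j$ are zero, it sets $x=x^0$. Otherwise it extracts $x$ from $o_{j^*}$, where $j^*$ is the last index with $a_{j^*}=1$. If $x$ is not a local optimum, it computes $S(x)$. For each $j$ such that $\Gamma_j$ accepts $S(x)$, it writes the corresponding string of Lemma 5 to the source of amplifier $j$. It writes zeros to all other sources.

We choose the scales in the order $j=1,\dots,n$. Scale the circuit for $\zeta^j$ so that it uses at most a $1/(n+1)$ fraction of the strength of each earlier $a_i$. Then scale amplifier $j$ down to respect the strengths of $\zeta^j$. Next, scale the final circuit to fit the remaining strengths. None of these scales depends on $J$. So we can last choose a polynomial $J$ for which the source loads are below the output strengths of the final circuit.

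The resulting term system has polynomial size, weights of polynomial bit length, and constant arity. All its gadgets work for one absolute constant $\gamma$.

Consider a $\gamma$-stable assignment, and let $a=a_1\cdots a_n$. Every $\zeta^j$ is admissible. If $a\ne0$, then (5) shows that $x$ is live and begins with $a_1\cdots a_{j^*}$. The remaining bits of $a$ are zero. So in all cases $x$ is live and $x\ge a$.

Suppose that $x$ is not a local optimum. Then $S(x)>a$. At the first position $j$ where they differ, $S(x)_j=1$ and $a_j=0$. Thus $\Gamma_j$ accepts $S(x)$ with header $\zeta^j$, and the source of amplifier $j$ lies in $\mathcal V_j(\zeta^j)$. By (5), $a_j=1$, a contradiction.

Every $\gamma$-stable assignment therefore yields a local optimum. Lemma 1 completes the reduction, and membership in PLS was noted in Section III. □

## V. Algorithm Design

In this section a route may be any nonempty set of resources, and the weights $p_{i,r}$ are arbitrary.

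### A. Phased Best Response

Define the *modified latency*
$$U_i=T_i+\tfrac12\|v_i\|^2 .$$
It satisfies $T_i\le U_i\le\frac32T_i$, and it has the exact potential $\Psi=\Phi+\frac12\sum_i\|v_i\|^2$. Devices are frozen in decreasing order of latency. Before a device is frozen, it is brought close to a best response for $U_i$. This prevents small changes from starting a large cascade of moves.

**Algorithm 1: Phased Best Response**, with parameter $\varepsilon\in(0,1/4]$

1. Set $\alpha=2+\varepsilon$ and $G=\lceil384I/\varepsilon^3\rceil$. Let $b_0$ exceed every possible latency, and put $b_t=b_0G^{-t}$. Start from any profile, with no device frozen.
2. For phases $t=1,2,\dots$, until all devices are frozen:
   - While some unfrozen device $i$ has a move of one of the following types, make that move.
     - **(a)** $T_i\ge b_t$, and the move divides $T_i$ by more than $\alpha$.
     - **(b)** $T_i<b_t$, and the move lowers $U_i$ by more than $b_{t+1}$.
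   - Freeze every device with $T_i\ge b_t$.

### B. Performance Analysis

**Theorem 2.** *Algorithm 1 returns a $(2+7\varepsilon)$-equilibrium in time polynomial in the input length and $1/\varepsilon$.*

The main step bounds the total change during one phase.

**Lemma 6.** *If phase $t\ge2$ starts at $\mathbf z$ and ends at $\mathbf z'$, then $\|L(\mathbf z')-L(\mathbf z)\|^2\le32Ib_t/\varepsilon$.*

*Proof.* Let $R$ be the set of devices that move. Let $O$ and $N$ be the sums of their initial and final vectors, and let $B$ be the sum of all other vectors. Put $D=\sum_{i\in R}\|v_i(z_i)\|^2$ and $D'=\sum_{i\in R}\|v_i(z_i')\|^2$. The parts of $\Phi$ that involve $R$, before and after the phase, are
$$P=\langle B,O\rangle+\tfrac12(\|O\|^2+D),\qquad P'=\langle B,N\rangle+\tfrac12(\|N\|^2+D').$$

At the end of phase $t-1$, no unfrozen device had a move of type (b). Hence $U_i(\mathbf z)\le U_i(z_i',\mathbf z_{-i})+b_t$ for each $i\in R$. All vectors are nonnegative, so summing gives
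$$P+\tfrac12\|O\|^2\le\langle B,N\rangle+\langle O,N\rangle+\tfrac32D'+Ib_t .$$
Using $\langle O,N\rangle\le\frac12\|O\|^2+\frac12\|N\|^2$ and $D'\le\|N\|^2$, we get
$$P\le2P'+Ib_t.\tag{9}$$

Next, let $c_i$ be the latency of $i\in R$ just after its last move. At that time, every device whose last move came earlier is on its final route. Therefore $\sum_{i\in R}c_i\ge P'$.

Consider the moves of one device $i$. A move of type (a) lowers $\Phi$ by more than $b_t/2$. A move of type (b) lowers $\Psi$, so it raises $\Phi$ by at most half the decrease in $\|v_i\|^2$. These bounds telescope over a run of consecutive type-(b) moves of $i$. Since $\|v_i\|^2<b_t$ at the start of the run, the run raises $\Phi$ by at most $b_t/2$. Every run except possibly the first is paid for by the type-(a) move before it.

If the last move of $i$ has type (a), it lowers $\Phi$ by at least $(\alpha-1)c_i$. If it has type (b), then $c_i\le\frac32b_t$. In both cases, the moves of $i$ together lower $\Phi$ by at least $(\alpha-1)c_i-4b_t$. Summing over $R$ gives
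$$P\ge\alpha P'-4Ib_t.\tag{10}$$

By (9) and (10), $P'\le5Ib_t/\varepsilon$ and $P\le11Ib_t/\varepsilon$. Finally,
$$\|N-O\|^2\le\|N\|^2+\|O\|^2\le2(P'+P)\le32Ib_t/\varepsilon.\qquad\square$$

*Proof of Theorem 2.* A move of type (a) lowers $U_i$ by at least $b_t/4$. So every move in phase $t$ lowers $\Psi$ by at least $b_{t+1}$. At the start of the phase, the part of $\Psi$ involving unfrozen devices is at most $\frac32Ib_{t-1}$, and this part is always nonnegative. The phase therefore has at most $\frac32IG^2$ moves. All devices are frozen once $b_t$ is below every $\|v_i(z_i)\|^2$, which takes polynomially many phases.

Now consider a device frozen in phase $t$. At that time it has no move that divides its latency by more than $\alpha$. Each of its routes therefore offers a latency $c\ge b_t/3$. By Lemma 6, the total change $\Delta$ of $L$ in all later phases satisfies
$$\|\Delta\|\le\sum_{t'>t}\sqrt{32Ib_{t'}/\varepsilon}\le\sqrt{\frac{128Ib_t}{\varepsilon G}} .$$
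The vector $v$ of that route has $\|v\|^2\le c$. The latency it offers thus changes by
$$|\langle v,\Delta\rangle|\le\sqrt c\,\|\Delta\|\le c\sqrt{\frac{384I}{\varepsilon G}}\le\varepsilon c .$$
In the final profile, the device can improve by a factor of at most $\alpha(1+\varepsilon)/(1-\varepsilon)\le2+7\varepsilon$. □

## VI. Conclusion

We have studied the time needed to reach a stable offloading profile at fixed frequencies. A $(2+\varepsilon)$-equilibrium can always be found in polynomial time. For some constant $\varepsilon_0>0$, finding a $(1+\varepsilon_0)$-equilibrium is PLS-complete, even with wired fronthaul, constantly many rooms and two congestible resources per route.

The exponential range of the hard instances is necessary. If all possible latencies lie within a polynomial ratio, each move that improves by a constant factor lowers $\Phi$ by an inverse-polynomial fraction of its maximum, so best responses stop in polynomial time. We have not determined the exact threshold between $1+\varepsilon_0$ and $2$, nor whether two rooms already suffice for hardness.
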